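# Three growth rates for the PSD rank of matching matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a real polynomial $\varphi$ that is nonnegative at the positive odd integers. Consider the matrix with entries $\varphi(|M\cap\delta(U)|)$, indexed by odd vertex sets $U$ and perfect matchings $M$ of $K_n$. As even $n$ tends to infinity, its positive semidefinite rank grows in one of three ways. It is polynomially bounded if $\varphi$ is a combination of falling factorials with sum-of-squares coefficients. It is $2^{\Theta(n)}$ if $\varphi$ is negative at a nonnegative even integer. In every other case it is $2^{n^{1/2+o(1)}}$. We also classify the nonnegative rank, which is either polynomially bounded or $2^{\Theta(n)}$.

## 1 Introduction

The slack of an odd-cut inequality at a perfect matching depends only on the number $x$ of matching edges that cross the cut. A recent preprint of OpenAI [10] proves that the matrix of shifted slacks $x-1+\rho$ has exponential positive semidefinite rank for fixed $0<\rho<1$. We ask which other functions of $x$ are hard. The answer depends on values of the function at points where the matrix never evaluates it.

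Call a nonzero real polynomial $\varphi$ *admissible* if it is nonnegative at every positive odd integer. For even $n$, let $U$ range over the odd subsets of $[n]$ and $M$ over the perfect matchings of $K_n$. With $\delta(U)$ the edge cut of $U$, put
$$A_n[\varphi]_{U,M}=\varphi(|M\cap\delta(U)|).$$
The crossing number is always odd, so this matrix is nonnegative.

For a nonnegative matrix $A$, the *PSD rank* $\operatorname{rank}_{\rm psd}A$ is the least order $r$ of real positive semidefinite matrices $F_U,G_M$ with $A_{U,M}=\operatorname{tr}(F_UG_M)$. Requiring diagonal factors gives the nonnegative rank $\operatorname{rank}_+A$.

Write $(x)_j=x(x-1)\cdots(x-j+1)$, with $(x)_0=1$. Let $\mathcal K$ be the cone of finite sums
$$\sum_{j\ge0}(x)_j\,\sigma_j(x),\qquad \sigma_j\text{ a sum of squares in }\mathbb R[x].$$
Leading coefficients cannot cancel, so no summand has larger degree than the sum. Membership in $\mathcal K$ is therefore a semidefinite feasibility problem whose size depends only on $\deg\varphi$. Every member of $\mathcal K$ is nonnegative on $\mathbb N=\{0,1,2,\dots\}$.

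**Theorem 1.1.** *Fix an admissible polynomial $\varphi$. As even $n\to\infty$, the following hold, with constants that may depend on $\varphi$.*

1. *If $\varphi\in\mathcal K$, then $\operatorname{rank}_{\rm psd}A_n[\varphi]\le n^{O(1)}$.*
2. *If $\varphi\notin\mathcal K$ and $\varphi\ge0$ on $\mathbb N$, then*
$$2^{\Omega(\sqrt n/\log n)}\le\operatorname{rank}_{\rm psd}A_n[\varphi]\le2^{O(\sqrt n\log n)}.$$
3. *If $\varphi(j)<0$ for some even $j\ge0$, then $\operatorname{rank}_{\rm psd}A_n[\varphi]=2^{\Theta(n)}$.*

Exactly one case applies to each $\varphi$. We do not close the logarithmic gap in the exponent of the second case.

All three rates occur in the family $\varphi(x)=(x-1)(x-a)$:

| Parameter | $a<0$ | $0\le a\le1$ | $1<a\le2$ | $2<a\le3$ |
|---|---|---|---|---|
| PSD rank | $2^{\Theta(n)}$ | $n^{O(1)}$ | $2^{n^{1/2+o(1)}}$ | $2^{\Theta(n)}$ |

Indeed, $\varphi(0)=a$, $\varphi(2)=2-a$, and $\varphi=a(x-1)^2+(1-a)(x)_2$. Quadratic members of $\mathcal K$ are nonnegative on $[1,\infty)$, which excludes $a>1$. For any two fixed parameters below $3$, the matrices agree entrywise up to constant factors.

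A function $\varphi\ge0$ on the positive odd integers that is not a polynomial gives exponential rank for infinitely many $n$, by linear algebra alone. Take $n=4s+2$. In each of $s$ quadruples, let $U$ choose $\varnothing$ or $\{1,2\}$, and let $M$ choose $\{12,34\}$ or $\{13,24\}$. Put one end of the remaining edge in $U$. This gives the submatrix $\psi(|a\cap b|)$, where $a,b\subseteq[s]$ and $\psi(x)=\varphi(2x+1)$. By Möbius inversion, as in [2], its rank is the sum of $\binom sj$ over the $j$ with nonzero forward difference $\Delta^j\psi(0)$. There are infinitely many such $j$. Now take $s=2j$ and use $\operatorname{rank}_{\rm psd}\ge\sqrt{\operatorname{rank}}$.

### 1.1 Nonnegative rank and set intersection

The intermediate rate does not occur for diagonal factors.

**Theorem 1.2.** *Fix an admissible polynomial $\varphi$. If $\varphi$ is a combination of the $(x)_j$ with nonnegative scalar coefficients, then $\operatorname{rank}_+A_n[\varphi]\le n^{O(1)}$. Otherwise $\operatorname{rank}_+A_n[\varphi]=2^{\Theta(n)}$, with constants depending on $\varphi$.*

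In the family above, only $a=0$ has polynomially bounded nonnegative rank. The proof of Theorem 1.1 also applies to intersection sizes.

**Theorem 1.3.** *Fix a nonzero polynomial $\varphi$ that is nonnegative on $\mathbb N$. The matrix $\varphi(|a\cap b|)$, indexed by $a,b\subseteq[n]$, has PSD rank $n^{O(1)}$ if $\varphi\in\mathcal K$. Otherwise its PSD rank lies between $2^{\Omega(\sqrt n/\log n)}$ and $2^{O(\sqrt n\log n)}$.*

### 1.2 History and the intermediate rate

For $\varphi=x-1$, the exponential nonnegative rank is Rothvoß's theorem [13]. Braun and Pokutta [1] treated $x-1+\rho$, and OpenAI [10] proved the corresponding PSD bounds. The third case of Theorem 1.1 is a short extension of that last proof. Theorem 1.2 uses the same construction with a different decomposition of the factors. Our main contribution is the second case of Theorem 1.1 and its boundary with the first.

Fiorini, Massar, Pokutta, Tiwary and de Wolf [3] separated the two ranks using $(|a\cap b|-1)^2$. On the Boolean cube, Kaniewski, Lee and de Wolf [5] showed that $(|z|-1)(|z|-2)$ has sum-of-squares degree $\Omega(\sqrt N)$ in $N$ variables. Lee, Prakash, de Wolf and Yuen [9] proved approximate versions. Kurpisz, Potechin and Wirth [7] gave exact certificates of degree $O(\sqrt N\log N)$ for fixed quadratics of this kind. Razborov [12] classified the bounded-error quantum communication complexity of symmetric predicates. His method bounds approximate rank, whereas our matrices have polynomially bounded ordinary rank.

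Transfers from sum-of-squares degree to PSD rank go back to Lee, Raghavendra and Steurer [8]. The transfer in [10] loses a factor exponential in the number of variables, which is too much at degree $\sqrt N$. A decomposition of Kothari and Lin [6], sharpened by Pelleriti and Pokutta [11], avoids this loss by applying noise to the variables. Here, however, noise at a constant rate would create linearly many crossings; see also [11, Remark 4.5]. We adapt the Kothari–Lin recursion to *erasure*, which leaves every surviving variable unchanged.

### 1.3 Proof strategy and ingredients

Section 2 solves the analogous problem on the cube. In particular, if squares of degree $o(\sqrt N)$ approximate $\varphi(|z|)$ at odd weights, then $\varphi\in\mathcal K$.

Section 3 proves the erasure theorem. After most variables are averaged out, a PSD matrix function is close to a square of low degree. The estimate does not depend on the number of variables, and it allows the erased variables to leave correlated side information.

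Section 4 constructs a map from the parity system of [10] to the whole cube, including the even weights, that preserves sums of squares of low degree. Section 5 recalls how cells of vertices realize the parity system. Section 6 combines these ingredients. For the intermediate rate, most cells are matched internally and play the role of erased variables.

**Notation.** A function on a product of finite sets, called blocks, has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ blocks. It is *$D$-conical* if these summands can be chosen nonnegative. It is *$D$-sos* if it is a sum of squares of functions of degree at most $D$. On the cube, each bit is a block and $|z|$ is the Hamming weight. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\nu=\deg\varphi$.

## 2 Functions of the Hamming weight

This section concerns $\varphi(|z|)$ on $\{0,1\}^N$, with $\varphi$ fixed and $N$ large. We begin with exact certificates. The use of a falling factorial times a damping polynomial follows [7].

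**Lemma 2.1 (Certificates).** *If $\varphi\in\mathcal K$, then $\varphi(|z|)$ is $\nu$-sos. If $\varphi\ge0$ on $\mathbb N$, then it is $O(\sqrt N)$-sos.*

*Proof.* The first assertion follows from $(|z|)_j=j!\sum_{|S|=j}\big(\prod_{i\in S}z_i\big)^2$.

*Reduction to quadratics.* Let $\varphi\ne0$ be nonnegative on $\mathbb N$, so its leading coefficient is positive. Suppose its largest real root $b$ is positive, and put $j=\lceil b\rceil-1$. Since $\varphi(j)\ge0$, there is a second root $a\in[j,b]$, counting multiplicity. The quotient by $(x-a)(x-b)$ has no root above $a$ and has the sign of $\varphi$ below $a$. It is therefore again nonnegative on $\mathbb N$.

The removed factor is a convex combination of $(x-j)^2$, $(x-j-1)^2$ and
$$q(x)=(x-j)(x-j-1).$$
Once all positive roots are removed, the remaining factors are a positive constant, positive quadratics, and linear factors $x+c$ with $c\ge0$. These lie in $\mathcal K$. Degrees add when sums of squares are multiplied, so it suffices to treat $q$.

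*A damping polynomial.* Put $A=j+2$ and $\mu=\lceil\sqrt N\rceil$. Define a polynomial $u$ of degree $\mu-1$ by
$$u(A\mu^2\sin^2\alpha)=\left(\frac{\sin\mu\alpha}{\mu\sin\alpha}\right)^2.$$
On $[0,N]$ we have $0\le u(x)\le\min(1,A/x)$. As $N\to\infty$, it converges locally uniformly in $\mathbb C$ to $\sin^2(\sqrt{x/A})/(x/A)$. The limit has strictly negative derivative on $[0,2A]$ and exceeds $0.7$ on $[0,A]$. Hence
$$v(x)=(u(x)-u(j))(u(x)-u(j+1))$$
has the sign of $q$ on $[0,N]$, and there $c\min(1,|q|)\le|v|\le1$. Here and below, $c,C>0$ are independent of large $N$.

Choose a linear function $\ell$, positive on $[j,j+1]$, such that $w=(x)_j(\ell u^{j+2})^2$ equals one at $j$ and $j+1$. The function $w$ is uniformly bounded on $[0,N]$, and $w''$ is uniformly bounded on $[0,2A]$. Thus $|w-1|\le C|v|$ on $[0,N]$. Also $w\ge c$ on $[j,j+1]$.

Fix a large integer $p$ and put $s=\ell u^{j+2}(1-v)^p$. Where $q\ge0$,
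$$(x)_js^2\le(1+Cv)(1-v)^{2p}\le1.$$
Where $q\le0$, we have $1/w\le1+C|v|/c\le(1+|v|)^{2p}$, so $(x)_js^2\ge1$. Consequently the last summand in
$$q=(x)_{j+2}\,s^2+q\,\big(1-(x)_js^2\big)$$
is nonnegative on $[0,N]$. By the Markov–Lukács theorem it equals $\sigma_0+x(N-x)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ of degree $O(\sqrt N)$. The identity $|z|(N-|z|)=\sum_{i<i'}(z_i-z_{i'})^2$ completes the proof. ∎

For the converse we use Blekherman's theorem, proved in [9, Appendix B]. If $g$ is $D$-sos on $\{0,1\}^N$, for an integer $D\le N/2$, then its average over $|z|=x$ is
$$\sum_{j=0}^Dp_j(x),\qquad p_j=(x)_j(N-x)_j\,\sigma_j(x),\tag{2.1}$$
where $\sigma_j$ is a sum of squares of polynomials of degree at most $D-j$.

**Lemma 2.2 (Rigidity).** *Suppose that, along a sequence $N\to\infty$, there are $o(\sqrt N)$-sos functions $g_N$ with*
$$\max_{|z|\text{ odd}}|g_N(z)-\varphi(|z|)|\to0.$$
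*Then $\varphi\in\mathcal K$.*

*Proof.* We first prove a compactness statement. Let $q_N$ be polynomials of degree $o(\sqrt N)$ with $|q_N(x)|\le Cx^\nu$ at the odd integers in $[1,N]$. We claim that a subsequence converges locally uniformly to a polynomial of degree at most $\nu$.

Let $P_N$ interpolate $q_N$ at $1,3,\dots,2\nu+1$. Its coefficients are bounded. Write
$$q_N-P_N=h_N\prod_{i=0}^{\nu}(x-2i-1).$$
Then $|h_N(x)|\le C'/x$ at the odd integers of $I=[2\nu+3,N]$. Markov's polynomial inequality gives
$$\max_I|h_N^{(i)}|\le\eta_N^i\max_I|h_N|,\qquad \eta_N=\frac{2(\deg h_N)^2}{|I|}\to0.$$
Every point of $I$ is within distance two of an odd integer of $I$, so the case $i=1$ bounds $\max_I|h_N|$ uniformly. Taylor's formula now shows that $h_N(x)-h_N(2\nu+3)\to0$ locally uniformly in $\mathbb C$. The bound $C'/x$, at arbitrarily large fixed odd $x$, forces $h_N\to0$ locally uniformly. A convergent subsequence of $P_N$ proves the claim.

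Apply (2.1) to $g_N$, setting $p_j=0$ for $j>D$. Each $p_j$ is nonnegative at the integers in $[0,N]$, so it is at most $\varphi+o(1)$ at the odd ones. Along a diagonal subsequence, every $p_j$ converges to a polynomial of degree at most $\nu$.

This limit vanishes at $0,\dots,j-1$. It therefore equals $(x)_js_j(x)$ for a polynomial $s_j$, and is zero if $j>\nu$. At every other real $x$,
$$s_j(x)=\lim\,(N-x)_j\sigma_j(x)\ge0.$$
Thus $s_j$ is a sum of squares. At a fixed odd $x>0$, only the finitely many terms $j\le x$ contribute to (2.1). Passing to the limit gives $\varphi(x)=\sum_{j\le\nu}(x)_js_j(x)$ at all such $x$, and hence identically. ∎

The conical case is simpler. Recall that the coefficient of $(x)_j$ in $\varphi$ is $\Delta^j\varphi(0)/j!$.

**Lemma 2.3.** *If $\Delta^j\varphi(0)<0$, there is $\eta>0$ such that, for $N>j$, no $\eta N$-conical function is uniformly within $\eta$ of $\varphi(|z|)$.*

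*Proof.* Such a function is a nonnegative combination of conjunctions, each requiring $a$ ones and $b$ zeros with $a+b\le\eta N$. Its average over $|z|=x$ has the form
$$p(x)=\sum_{a,b}c_{ab}\,(x)_a\frac{(N-x)_b}{(N)_b},\qquad c_{ab}\ge0.$$
The fraction is the probability that a random $x$-set avoids $b$ given positions. For $x\in\{0,\dots,j\}$ it lies in $[1-j\eta,1]$. At these points, $q=\sum c_{ab}(x)_a$ therefore equals $\varphi+O(\eta)$. Since $\Delta^jq(0)\ge0$, this is impossible for small $\eta$. ∎

## 3 Low-degree squares after erasure

We now show that erasing most arguments of a PSD matrix function makes it close to a square of low degree. The recursion on remainders, the variance estimate and the doubling thresholds come from Kothari and Lin's treatment of noise [6, Section 3.1]. For erasure, we obtain pointwise bounds on the remainders by averaging over the order in which the variables disappear.

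**Theorem 3.1 (Erasure).** *Let $(a_i,\omega_i)$, $i\in[T]$, be independent pairs of finitely valued random variables such that*
$$\operatorname{Var}\mathbb E[g(a_i)\mid\omega_i]\le\tfrac12\operatorname{Var}g(a_i)\tag{3.1}$$
*for every real function $g$. Independently, let $R\subseteq[T]$ contain each index independently with probability $0<\varepsilon\le1/16$. For an integer $h\ge1$, put*
$$J=2^h,\qquad D=2J+64\varepsilon Jh^2.$$
*Let $F(a)$ be a real symmetric $r\times r$ matrix function with $0\preceq F\preceq I$, and set $F_R=\mathbb E[F\mid a_R,\omega_{R^c}]$.*

*For each $R$ and each value of $\omega_{R^c}$, there is a real rectangular matrix function $K_R(a_R)$, with entries of degree at most $D$, such that*
$$\mathbb E\,\|F_R-K_R^{\mathsf T}K_R\|_1\le6r\,2^{-J}.$$

*Proof.* Call a function of $(R,a_R,\omega_{R^c})$ *good* if it has the stated form $K_R^{\mathsf T}K_R$. Stacking matrices shows that sums of good functions are good.

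Give each index an independent erasure time in $\{1,\dots,2J,\infty\}$. The value $\infty$ has probability $\varepsilon$, and the other values are equally likely. Let $W(j)$ be the set erased by time $j$, so that $R=W(2J)^c$. The states
$$\Sigma_j=\big(W(j),\,\omega_{W(j)},\,a_{W(j)^c}\big)$$
form a Markov chain.

A *piece born at time $j$ with bound $\beta$* is a matrix function $Q$ of $\Sigma_j$ with $0\preceq Q\preceq\beta I$. Its *contribution* is $\mathbb E[Q\mid\Sigma_{2J}]$. For $j<J$, we will write this contribution as the sum of

- the contributions of pieces $Q_\alpha$, $0\le\alpha\le h$, born at times $j+2^\alpha$ with bounds $4^{-2^\alpha}\beta$;
- a term within $2r\beta2^{-J}$ of a good function in expected trace norm.

*Splitting a piece.* Put $S=Q^{1/2}$. Given $W(j)$ and $\omega_{W(j)}$, this is a function of the unerased $a_i$. Let $P_i$ average $a_i$ conditionally on $\omega_i$, and write $P_W=\prod_{i\in W}P_i$. For $\gamma\subseteq W\subseteq W(j)^c$, define
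$$S_{W,\gamma}=P_{W\setminus\gamma}\prod_{i\in\gamma}(1-P_i)\,S,\qquad Q_{W,\gamma}=P_W\big(S_{W,\gamma}^{\mathsf T}S_{W,\gamma}\big)\succeq0.$$
The parts $P_iZ$ and $(1-P_i)Z$ of any matrix function $Z$ are conditionally orthogonal. Hence, for $W\subseteq W'$,
$$P_{W'\setminus W}Q_{W,\gamma}=\sum_{\gamma'\subseteq W':\ \gamma'\cap W=\gamma}Q_{W',\gamma'},\qquad \sum_{\gamma\subseteq W}Q_{W,\gamma}=P_WQ\preceq\beta I.\tag{3.2}$$

Set
$$W_\alpha=W(j+2^\alpha)\setminus W(j),\qquad W_*=W(2J)\setminus W(j),\qquad \ell_\alpha=2^{\alpha+2}\alpha^2.$$
Say that $\gamma$ *fails at $\alpha$* if $\alpha\le h$ is the first index with $|\gamma\cap W_\alpha|>\ell_\alpha$. If there is no such index, $\gamma$ *passes*. Define
$$Q_\alpha=\mathbb E\Big[\sum_{\gamma\subseteq W_\alpha\text{ failing at }\alpha}Q_{W_\alpha,\gamma}\ \Big|\ \Sigma_{j+2^\alpha}\Big],\qquad Q_*=\mathbb E\Big[\sum_{\gamma\subseteq W_*\text{ passing}}Q_{W_*,\gamma}\ \Big|\ \Sigma_{2J}\Big].$$
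By (3.2) and the Markov property, the contribution of $Q$ is $Q_*$ plus the contributions of the $Q_\alpha$.

*Bounds for the new pieces.* For $\alpha=0$, the sum in the definition is
$$P_{W_0}(S^2)-(P_{W_0}S)^2\preceq P_{W_0}\big[(S-\tfrac12\sqrt\beta\,I)^2\big]\preceq\tfrac14\beta I.$$

For $\alpha\ge1$, condition on $\Sigma_{j+2^\alpha}$ and also on $W(j)$. This determines all the matrices $Q_{W_\alpha,\gamma}$. Each element of $W_\alpha$ still belongs to $W_{\alpha-1}$ independently with probability $1/2$. Failure at $\alpha$ requires $|\gamma|>\ell_\alpha$ and $|\gamma\cap W_{\alpha-1}|\le\ell_{\alpha-1}$. By Hoeffding's inequality, each $\gamma$ fails at $\alpha$ with conditional probability at most
$$\exp\left(-\frac{2(\ell_\alpha/2-\ell_{\alpha-1})^2}{\ell_\alpha}\right)\le\exp(-2^{\alpha+1})\le4^{-2^\alpha}.$$
Together with (3.2), this gives $Q_\alpha\preceq4^{-2^\alpha}\beta I$.

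*Truncating the passing terms.* Abbreviate $S_\gamma=S_{W_*,\gamma}$, and let $K_\gamma$ be its orthogonal projection onto degree at most $D$ in $a_R$. The function
$$\widetilde Q=\mathbb E\Big[\sum_{\gamma\text{ passing}}K_\gamma^{\mathsf T}K_\gamma\ \Big|\ \Sigma_{2J}\Big]$$
is good, because the weights in this average do not depend on $a_R$. We claim that
$$\mathbb E\sum_{\gamma\text{ passing}}\|S_\gamma-K_\gamma\|_F^2\le4^{-J}r\beta.\tag{3.3}$$

Condition on $W(j)$ and $\omega_{W(j)}$. For each unerased index, choose an orthonormal basis of $L^2(a_i)$ that contains $1$ and diagonalizes the form $g\mapsto\mathbb E(P_ig)^2$. By (3.1), each nonconstant basis vector has eigenvalue at most $1/2$. Both $P_i$ and $1-P_i$ map the basis to an orthogonal family.

Expand $S$ in the product basis. By this orthogonality, the expectation in (3.3) is the sum of the squared norms of the coefficients, each multiplied by a probability. For a given product vector, the probability refers to the following experiment. Every index with a nonconstant factor independently draws its erasure time, conditioned to exceed $j$. If that time is finite, the index joins $\gamma$ with probability one minus its eigenvalue. The event is that $\gamma$ passes and that the number $\xi$ of infinite times exceeds $D$.

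Let $\xi'=|\gamma\cap W_h|$. Passing implies $\xi'\le\ell_h$. If an index contributes to $\xi$ with probability $p$, it contributes to $\xi'$ with probability at least $p(1-\varepsilon)/(4\varepsilon)\ge p/(8\varepsilon)$. These two events are disjoint, so
$$\mathbb E\big[2^{\xi}(1-8\varepsilon)^{\xi'}\big]\le1.$$
The probability in question is therefore at most
$$2^{-D}(1-8\varepsilon)^{-\ell_h}\le2^{-D+16\varepsilon\ell_h}=4^{-J}.$$
Since $\mathbb E\|S\|_F^2\le r\beta$, this proves (3.3).

Now use
$$\|S_\gamma^{\mathsf T}S_\gamma-K_\gamma^{\mathsf T}K_\gamma\|_1\le\|S_\gamma-K_\gamma\|_F\big(\|S_\gamma\|_F+\|K_\gamma\|_F\big).$$
Cauchy–Schwarz and (3.3) give $\mathbb E\|Q_*-\widetilde Q\|_1\le2r\beta2^{-J}$, as required.

*Iteration.* Start with $F$, born at time zero with bound one. Split every piece born before time $J$, and discard all the others. Let $b_j$ be the sum of the bounds of the pieces born at time $j$. For $j\ge1$,
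$$b_j\le\sum_{\alpha:\ 2^\alpha\le j}4^{-2^\alpha}b_{j-2^\alpha}.$$
Since $\sum_\alpha2^{-2^\alpha}<1$, induction gives $b_j\le2^{-j}$. The total error is at most
$$2r2^{-J}\sum_{j<J}b_j+r\sum_{j\ge J}b_j\le6r2^{-J}.\qquad∎$$

## 4 Removing the parity constraint

Matchings produce only odd crossing numbers, whereas Section 2 concerns the whole cube. An expanding graph allows us to pass between the two. The construction is a family of signed functionals of Grigoriev's type [4], one for each point of the cube; compare [10, Proposition 5.2].

By [10, Lemma 5.1], for every large even $t$ there is a bipartite $100$-regular multigraph $\Gamma$ on $[t]$ with
$$|\delta_\Gamma(W)|\ge\min(|W|,t-|W|)\qquad(W\subseteq[t]).$$
It is connected and has $N=50t$ edges. Assign parity $b_1=1$ to the first vertex and $b_i=0$ to the others. Let $Y_i$ consist of the bit assignments of parity $b_i$ to the incidences at $i$. Put $Y=\prod_iY_i$ and $L=|Y_i|=2^{99}$.

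For $y\in Y$, let $z(y)\in\{0,1\}^N$ indicate the edges whose two incidence bits differ. Its weight is odd.

**Lemma 4.1 (Extension to the cube).** *Put $\kappa=5050$. There is a linear map $\Phi$ from functions on $Y$ to functions on $\{0,1\}^N$ with the following properties, for every $D\le t/1000$.*

1. *$\Phi(\psi\circ z)=\psi$ if $\psi$ has degree less than $N/2$.*
2. *$\|\Phi g\|_\infty\le L^t\|g\|_\infty$ for every $g$.*
3. *If $g$ has degree at most $2D$ and $|z|$ is odd, then $\Phi g(z)$ is the average of $g$ over the nonempty fiber $\{y:z(y)=z\}$.*
4. *If $g$ is $D$-sos, then $\Phi g$ is $2\kappa D$-sos.*
5. *If $g$ is $D$-conical, then $\Phi g$ is $2\kappa D$-conical.*

*Proof.* Use the first $99$ bits of each block as coordinates on $Y$, and take the corresponding characters as a basis. For an edge set $A$, let $\zeta_A(z)=(-1)^{\sum_{e\in A}z_e}$. Let $\partial A$ be the set of vertices that meet both $A$ and its complement.

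Up to sign, $\zeta_A\circ z$ is a character depending on exactly the blocks in $\partial A$. By connectivity, two edge sets give the same character up to sign only if they are equal or complementary. In particular, the only affine relation satisfied by $z(y)$ is its total parity, so every odd vector occurs.

We next show that
$$\min(|A|,N-|A|)\le\kappa|\partial A|.\tag{4.1}$$
Let $W$ be the set of vertices with all their edges in $A$. After complementing $A$ if necessary, $|W|\le t/2$. Every edge leaving $W$ ends in $\partial A$, so expansion gives $|W|\le100|\partial A|$. All edges of $A$ lie within $W\cup\partial A$. Hence $|A|\le50\cdot101\,|\partial A|$.

Define $\Phi\chi=\pm\zeta_A$ when $\chi=\pm\zeta_A\circ z$ with $|A|<N/2$, and put $\Phi\chi=0$ for all other characters. Properties 1 and 2 are immediate, since there are $L^t$ characters.

The map $y\mapsto z(y)$ is affine over $\mathbb F_2$. A character therefore either has the form $\pm\zeta_A\circ z$ or averages to zero on every fiber. Together with (4.1), this proves property 3.

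For property 4, call two characters of degree at most $D$ equivalent if their product is constant on fibers. Choose a representative $\chi_0$ of each class. By (4.1), each member satisfies
$$\chi\chi_0=s_\chi\,\zeta_{A_\chi}\circ z,\qquad s_\chi=\pm1,\quad|A_\chi|\le2\kappa D.$$
Since $4\kappa D<N/2$, two members of one class have $\Phi(\chi\chi')=s_\chi s_{\chi'}\zeta_{A_\chi}\zeta_{A_{\chi'}}$. For inequivalent characters the value is zero. Thus, if $g=\sum_\chi c_\chi\chi$ has degree at most $D$,
$$\Phi(g^2)=\sum_{\text{classes }\mathcal C}\Big(\sum_{\chi\in\mathcal C}c_\chi s_\chi\zeta_{A_\chi}\Big)^2.$$

Finally, let $g\ge0$ depend on a set $S$ of at most $D$ blocks. Applying the last identity to $\sqrt g$ shows that $\Phi g\ge0$. The sets $A$ with $|A|<N/2$ and $\partial A\subseteq S$ have size at most $\kappa D$, so they are closed under symmetric difference. Each edge in their union belongs to exactly half of them. The union consequently has at most $2\kappa D$ edges, and $\Phi g$ depends only on these. This proves property 5. ∎

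## 5 Cells and approximations of linear degree

We first state the local construction of [10, Section 2]. Let $k$ be a large even integer. A *cell of parity $b$* is a set of $k$ vertices. Its *states* are its subsets of size $w$, where $w\in\{k/2,k/2+1\}$ has parity $b$. Its *data* $m$ consist of $100$ ordered terminals and a pairing of the remaining vertices.

For a string $y\in\{0,1\}^{100}$ of parity $b$, let $\pi_y^m$ be the uniform law on states that have terminal bits $y$ and split no pair. By [10, Lemma 2.1], for each $y$ and uniform $m$,
$$\mathbb E_m\pi_y^m\text{ is uniform},\qquad \mathbb E_m\big(\pi_y^mg-\mathbb Eg\big)^2\le\theta(k)\operatorname{Var}g.\tag{5.1}$$
Here $g$ is any real function of the state, $\pi_y^mg$ is its mean under $\pi_y^m$, and $\theta(k)\to0$ as $k\to\infty$.

Suppose $kt\le n$. Assign disjoint cells of parities $b_i$ to the vertices of $\Gamma$. The union $U(a)$ of their states is odd. Their data determine a perfect matching $M(m)$: use the internal pairs, join the terminals along the edges of $\Gamma$, and pair the unused vertices in a fixed way. Whenever $a_i$ lies in the support of $\pi_{y_i}^{m_i}$ for all $i$,
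$$A_n[\varphi]_{U(a),M(m)}=f(y),\qquad\text{where }f(y)=\varphi(|z(y)|).\tag{5.2}$$

Let $B\ge1$ bound the entries, with $B=O(n^\nu)$. By [10, Lemma 6.1], a nonzero matrix with entries in $[0,B]$ and PSD rank $r$ has factors satisfying
$$\operatorname{tr}F_U\le B,\qquad\operatorname{tr}G_M\le r.\tag{5.3}$$

We also use [10, Theorem 4.1]. Let $F^m(y)$ be the average of $F_{U(a)}$ under $\prod_i\pi_{y_i}^{m_i}$. If $\lambda>1$ and $L2^{L-1}\lambda^2\theta(k)\le1$, then for some $m$ there are matrix functions $H_q$, indexed by the characters of $Y$, with
$$F^m=\sum_qH_q^{\mathsf T}H_q,\qquad\sum_{q,p}\lambda^{\operatorname{dist}(q,p)}\|\widehat H_{q,p}\|_F^2\le L^t\sqrt r\,B\,2^{t/2}.\tag{5.4}$$
Here $\widehat H_{q,p}$ is a Fourier coefficient, and $\operatorname{dist}$ counts the blocks on which two characters differ.

The first assertion below is the truncation step of [10], with general parameters. The second is its counterpart for diagonal factors.

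**Proposition 5.1.** *For each $\tau>0$ there is an even $k$ such that the following holds for large even $t\le n/k$. If $\operatorname{rank}_{\rm psd}A_n[\varphi]\le2^t$, then some $\tau t$-sos function $f_*$ satisfies*
$$\|f-f_*\|_\infty\le3B(2L)^{-t}.$$
*If $\operatorname{rank}_+A_n[\varphi]\le2^t$, then some $\tau t$-conical function satisfies the same bound.*

*Proof.* Put $\lambda=(16L^4)^{1/\tau}$, and choose $k$ with $L2^{L-1}\lambda^2\theta(k)\le1$.

*PSD factors.* By (5.2) and (5.4), $f(y)$ is the squared norm of the stack of matrices $H_q(y)G_{M(m)}^{1/2}$. Delete the coefficients at distance greater than $\tau t$ from $q$. By Cauchy–Schwarz and (5.3), the deleted stack has squared norm at most
$$L^t\,r\,\lambda^{-\tau t}\cdot L^t\sqrt r\,B\,2^{t/2}\le B(2L)^{-2t}.$$
The full stack has norm at most $\sqrt B$, which gives the stated error. Multiplying branch $q$ by its character preserves its square and makes its degree at most $\tau t$.

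*Diagonal factors.* Scale each nonnegative rank-one summand so that its column factor is at most one and its row factor $g$ is at most $B$. We average $g$ one cell at a time. For one cell, with the other arguments fixed, put $u_y=\pi_y^mg$ and $u_*=\min_yu_y$. Then
$$u_y=u_*+\sum_{y'}(u_{y'}-u_*)\mathbf 1_{\{y=y'\}}.$$
All coefficients are nonnegative. Equation (5.1) gives
$$\mathbb Eu_*^2\le\mathbb Eg^2,\qquad\sum_y\mathbb E(u_y-u_*)^2\le2L^2\theta(k)\,\mathbb Eg^2\le\lambda^{-2}\mathbb Eg^2.$$

Apply the same step to each coefficient in the next cell, whose data are independent of all previous data. After $t$ steps, the average of $g$ is $\sum_Cc_C(m)\mathbf 1_C(y)$. Here $C$ ranges over the $(L+1)^t$ partial assignments of blocks, $c_C\ge0$, and
$$\mathbb E_m\sum_C\lambda^{2|C|}c_C(m)^2\le2^tB^2.$$
Delete all terms that assign more than $\tau t$ blocks. Over the at most $2^t$ rank-one summands, the expected sum of the deleted coefficients is at most
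$$2^t\lambda^{-\tau t}(L+1)^{t/2}2^{t/2}B\le B(2L)^{-t}.$$
Choose $m$ meeting this bound and use (5.2). ∎

## 6 From matching factors to the cube

We now prove the three theorems, leaving the intermediate lower bound until last.

*Proof of the upper bounds.* Suppose $\varphi(|z|)$ is $D$-sos on $\{0,1\}^{n/2}$. For fixed $M$, the crossing indicators of its edges are quadratic in the bits of $U$. Let $v(U)$ list the monomials of degree at most $2D$ in these bits. Then
$$A_n[\varphi]_{U,M}=\sum_i\langle c_{M,i},v(U)\rangle^2$$
for suitable vectors $c_{M,i}$. This is a PSD factorization of order at most $(n+1)^{2D}$. Lemma 2.1 now gives the upper bounds in the first two cases of Theorem 1.1. Taking $z$ to be the indicator of $a\cap b$ gives those in Theorem 1.3.

The matrix $A_n[(x)_j]$ equals $j!\sum_S\mathbf 1_{\{S\subseteq\delta(U)\}}\mathbf 1_{\{S\subseteq M\}}$, summed over sets of $j$ edges. This gives the polynomial bound in Theorem 1.2. Both ranks are always at most the number $2^{n-1}$ of rows. ∎

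*Proof of the exponential lower bounds.* Let $\tau\le1/1000$, take $k$ from Proposition 5.1, and let $t$ be the largest even integer with $kt\le n$. If the relevant rank is at most $2^t$, then Proposition 5.1 and Lemma 4.1 give
$$\max_{z\in\{0,1\}^N}|\Phi f_*(z)-\varphi(|z|)|\le3B2^{-t}.\tag{6.1}$$
The right side tends to zero.

For PSD rank, $\Phi f_*$ is a sum of squares. If $\varphi(j)<0$, evaluating (6.1) at a vector of weight $j$ is a contradiction for large $n$. This proves the third case of Theorem 1.1.

For nonnegative rank, suppose $\varphi$ has a negative coefficient in the falling-factorial basis. Take $\eta$ from Lemma 2.3, and require also $2\kappa\tau\le50\eta$. Then $\Phi f_*$ is $\eta N$-conical, so (6.1) contradicts that lemma for large $n$. This proves Theorem 1.2. ∎

*Proof of the intermediate lower bound.* Write $r=\operatorname{rank}_{\rm psd}A_n[\varphi]$. Suppose that $\log r=o(\sqrt n/\log n)$ along a sequence of even $n$. We show that $\varphi\in\mathcal K$.

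*Choosing the active cells.* Fix $k$ with $\theta(k)\le1/2$. Take $T+1=\lfloor n/k\rfloor$ cells, numbered $0,\dots,T$. Give cell $0$ odd parity and the others even parity. Let $t$ be the largest even integer such that
$$\varepsilon=\frac{t-1}{T}\le\frac1{(\log_2n)^2}.$$
Thus $N=50t=\Theta(n/\log^2n)$.

For $R\subseteq[T]$ of size $t-1$, call the cells in $\{0\}\cup R$ *active*, and identify them in increasing order with the vertices of $\Gamma$. Given data for all cells, define a matching $M(R,m)$ as follows. Use all internal pairs, join the active terminals along $\Gamma$, and pair the terminals of each inactive cell consecutively. Pair the leftover vertices in a fixed way.

For $y\in Y$, sample the active states from $\pi_{y_i}^{m_i}$ and the inactive states from $\pi_0^{m_i}$. No edge of an inactive cell crosses the cut. The resulting matrix entry is therefore still exactly $f(y)$.

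*Erasing the inactive cells.* Normalize the factors as in (5.3). For $i\ge1$, let $\omega_i$ be uniform cell data and let $a_i\sim\pi_0^{\omega_i}$. By (5.1), $a_i$ is uniform and (3.1) holds.

Let $J$ be the least power of two with $2^J\ge6n^2Br^2$. Then $J=o(\sqrt N)$. For large $n$ we have $\varepsilon\le1/16$ and $\log_2J\le\log_2n$, so the degree in Theorem 3.1 satisfies $D\le66J$.

Apply that theorem to $F_{U(a)}/B$, separately for each state $a_0$. The integer $t-1=\varepsilon T$ is a mode of $|R|$, so it has probability at least $1/(T+1)$. Conditioning on $|R|=t-1$ gives
$$\mathbb E\|F_R-K_R^{\mathsf T}K_R\|_1\le6(T+1)r2^{-J}.\tag{6.2}$$

Use the inactive data as $\omega_{R^c}$, and define
$$f_*(y)=B\,\mathbb E\operatorname{tr}\big(K_R^{\mathsf T}K_R\,G_{M(R,m)}\big).$$
The average is over uniform $R$ of size $t-1$, uniform data $m$, and active states $a_i\sim\pi_{y_i}^{m_i}$. Replacing $K_R^{\mathsf T}K_R$ by $F_R$ in this expression gives $f(y)$.

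The difference of the two traces is at most $r\|F_R-K_R^{\mathsf T}K_R\|_1$ in absolute value. This bound does not involve the active data. By (5.1), averaging over those data makes the active states independent and uniform, *for every fixed $y$*. The mean estimate (6.2) therefore yields the pointwise estimate
$$\|f-f_*\|_\infty\le6(T+1)Br^22^{-J}\le1/n.\tag{6.3}$$

*Reading off the squares.* For each active cell and each $u\in Y_i$, sample in advance an independent state $a_i(u)\sim\pi_u^{m_i}$. Substituting $a_i=a_i(y_i)$ does not increase degree. The dependence of $K_R$ on $a_0$ adds at most one to it, after padding the matrices to a common number of rows. Thus $f_*$ is an average of functions $B\|K_RG_{M(R,m)}^{1/2}\|_F^2$ that are $(D+1)$-sos in $y$, with weights independent of $y$.

By Lemma 4.1, $\Phi f_*$ is $2\kappa(D+1)$-sos, and this degree is $o(\sqrt N)$. Property 3 of that lemma and (6.3) show that it is within $1/n$ of $\varphi(|z|)$ at every odd $z$. Lemma 2.2 gives $\varphi\in\mathcal K$. This completes the proof of Theorem 1.1. ∎

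*Proof of the lower bound in Theorem 1.3.* Again suppose that the PSD rank $r$ satisfies $\log r=o(\sqrt n/\log n)$ along a sequence. Divide the ground set into $T=\lfloor n/2\rfloor$ pairs, ignoring a possible leftover element. Use only rows that choose one element $a_i$ from every pair. Put $N=\lfloor T/(\log_2n)^2\rfloor$ and $\varepsilon=N/T$.

As in the pattern matrix method [14], use only columns that choose a set $R$ of $N$ pairs and one element $w_i$ from each. Listing $R$ in increasing order, the intersection size is $|z|$, where $z_i=\mathbf 1_{\{a_i=w_i\}}$.

Normalize the factors, take $J$ as before, and apply Theorem 3.1 with uniform $a_i$ and constant $\omega_i$. Condition on $|R|=N$. For every fixed $z$, a uniform choice of $w$ makes $a_R$ uniform. The calculation leading to (6.3) therefore produces an $o(\sqrt N)$-sos function uniformly within $1/n$ of $\varphi(|z|)$. Lemma 2.2 gives $\varphi\in\mathcal K$. ∎

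## References

[1] G. Braun and S. Pokutta. The matching problem has no fully polynomial size linear programming relaxation schemes. *IEEE Trans. Inform. Theory* 61 (2015).

[2] H. Buhrman and R. de Wolf. Communication complexity lower bounds by polynomials. *CCC*, 2001.

[3] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62 (2015).

[4] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259 (2001).

[5] J. Kaniewski, T. Lee and R. de Wolf. Query complexity in expectation. *ICALP*, 2015.

[6] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[7] A. Kurpisz, A. Potechin and E. S. Wirth. SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. *ICALP*, 2021.

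[8] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[9] T. Lee, A. Prakash, R. de Wolf and H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. *CCC*, 2016.

[10] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, October 2026.

[11] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[12] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.* 67 (2003).

[13] T. Rothvoß. The matching polytope has exponential extension complexity. *J. ACM* 64 (2017).

[14] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40 (2011).
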